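# Sybil-Resilient Borda Elections: The Limiting Threshold Is $(5-\sqrt3)/11$

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting rule is *sybil-safe* if it leaves the status quo only for an alternative that the genuine agents would elect under a given base rule. It is *sybil-live* if, whatever the sybils vote, every other alternative is elected by some votes of the genuine agents. Shahaf, Shapiro and Talmon [2019] attain both below one-third sybil penetration for majority-based rules, and leave the Borda base rule for future work. We show that for Borda the threshold tends to $\sigma^*=(5-\sqrt3)/11\approx0.297$ as the number of alternatives grows. With $n$ agents who all vote and $m\ge3$ alternatives, a simple rule withstands $\sigma^*n-1$ sybils, and no deterministic rule withstands more than $(\sigma^*+\frac1{6m})n+1$. If the genuine agents must vote without knowing the sybil votes, the limit drops to $(3-\sqrt2)/7\approx0.227$. For large $m$ and $n$, we also determine the tradeoff between sybils and abstention.

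## 1 Introduction

An online community cannot expect to remove all of its fake identities, or *sybils*, before it votes. Shahaf, Shapiro and Talmon [2019] propose that it fix a *base rule*, which defines what its genuine members want, and keep the status quo whenever the votes leave this in doubt. The resulting rule should be *safe*, making no change that the genuine agents would not make. It should also be *live*, letting the sybils rule out no change.

For the majority, Condorcet and median base rules, their constructions share a tipping point of one-third sybils. For a single proposal, Meir et al. [2020] prove that no rule does better. All these base rules count heads. The Borda rule, which Shahaf et al. name as a topic for further study, also counts how far apart each agent places two alternatives. Here we ask how many sybils a community can withstand if its base rule is Borda.

Safety turns out to be simple. To compare an alternative with a rival, suppress the votes most favorable to it, as many as there may be sybils, and check that it is still ahead. Up to ties, every safe rule must perform this test. The difficulty lies in deciding when the genuine agents can pass it against all rivals at once.

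We first give an attack that defeats every safe rule once the sybils exceed, up to rounding, a fraction $\sigma^*+\frac1{6m}$ of the agents. Here $m\ge3$ is the number of alternatives and
$$\sigma^*=\frac{5-\sqrt3}{11}=0.29708\ldots$$
Thus the one-third guarantee does not extend to Borda. We then show that, for every $m$, the genuine agents can answer every attack by at most $\sigma^*n-1$ sybils among $n$ agents. Their answer may have to treat the rivals unequally, even when the sybils give all rivals the same score.

These results assume that everyone votes and, as in the original definition of liveness, that the genuine votes may depend on the sybil votes. Finally, we drop each assumption in turn and find the corresponding limit for many alternatives.

**Related Work.** The model is that of Shahaf et al. [2019], who build on Reality-Aware Social Choice [Shapiro and Talmon, 2018]. Suppressing favorable votes is also their idea: they use it for parameter update and suggest it for cumulative voting. Our safety test is the familiar greedy test for whether a scoring-rule winner survives the deletion of voters (see Faliszewski and Rothe [2016] for election control). The closest lower bound is that of Meir et al. [2020]. For a single proposal, with a fraction $\sigma$ of sybils and a fraction $\mu$ of abstainers, they show that safety and liveness are compatible exactly when $3\sigma+2\mu<1$. We know of no earlier threshold for Borda.

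Baharad and Nitzan [2002] and Kondratev and Nesterov [2020] study how large a majority must be to impose a Borda winner. In our setting the winner must also survive a different deletion of votes for each rival, so trimmed means take the place of total scores.

Dividing a distribution into parts with prescribed statistics is studied in gerrymandering and persuasion, for instance for quantiles [Kolotilin and Wolitzky, 2024]. The nested pairing of low and high values that our construction produces appears in Friedman and Holden [2008] and in Kolotilin, Corrao and Wolitzky [2023]. Our greedy procedure is modeled on the shadow construction of Beiglböck and Juillet [2016], and our rounding on that of Shmoys and Tardos [1993].

## 2 Abstract Model

There is a set $V=H\uplus S$ of $n$ agents, where $H$ are genuine and $S$ are sybils. The set $A$ of $m\ge3$ alternatives contains the status quo $r$, and we write $k=m-1$. Each agent submits a strict ranking of $A$. A *voting rule* $\mathcal R$ deterministically maps the votes to a set of co-winners, without knowing the partition.

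The *score* $\mathrm{sc}_v(a)$ is the number of alternatives that $v$ ranks below $a$. The set $\mathrm{Borda}(H)$ consists of the alternatives with the highest total score in $H$.

**Definition 1 (Safety and Liveness; Shahaf et al., 2019).** A rule $\mathcal R$ is *safe* for the partition $H\uplus S$ if, for all votes, $\mathcal R(V)\subseteq\mathrm{Borda}(H)$ whenever $\mathcal R(V)$ contains an alternative other than $r$. It is *live* if, for all votes of $S$ and every $a\ne r$, there are votes of $H$ for which $\mathcal R$ elects $a$.

**Definition 2 ($s$-Resilience).** For an integer $0\le s<n/2$, a rule is *$s$-resilient* if it is safe and live for every partition with $|S|\le s$.

**Remark 1.** Ties play no role. Our positive results elect $a$ as the only winner, and our negative results hold even if liveness only asks that $a$ be a co-winner.

We write $h=n-s$. Once an alternative $a$ is fixed, the other $k$ alternatives, including $r$, are its *rivals*. The *lead* of $a$ over a rival $b$ in the vote $v$ is $\ell_v(a,b)=\mathrm{sc}_v(a)-\mathrm{sc}_v(b)$. The *position* $\mathrm{pos}_v(b)\in\{1,\dots,k\}$ is the rank of $b$ among the rivals, counted from the top. Then
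$$-(m-\mathrm{pos}_v(b))\ \le\ \ell_v(a,b)\ \le\ \mathrm{pos}_v(b).\tag{1}$$
Equality holds on the left if $v$ ranks $a$ last, and on the right if $v$ ranks $a$ first.

## 3 Sybil Safety for Borda

**Definition 3 (Suppress-$s$ Rule).** Let $\Lambda(a,b)$ be the sum of the $h$ smallest of the $n$ leads $\ell_v(a,b)$. The *Suppress-$s$ rule* elects $a$ if $\Lambda(a,b)>0$ for every $b\ne a$. If there is no such $a$, it elects $r$.

Such an $a$ is the only Borda winner of every set of $h$ agents, so there is at most one.

**Theorem 1 (Safety of Suppression).** *The Suppress-$s$ rule is safe whenever $|S|\le s$. Conversely, if a rule is safe whenever $|S|\le s$ and elects $a\ne r$, then $\Lambda(a,b)\ge0$ for every rival $b$.*

*Proof.* If $\Lambda(a,b)>0$, then the leads have a positive sum on every set of $h$ agents. By averaging, the same holds on every larger set, and in particular on $H$. If $\Lambda(a,b)<0$, consider the partition in which the $h$ agents with the smallest leads are the genuine ones. Then $a\notin\mathrm{Borda}(H)$. ∎

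## 4 The Limit of Sybil Resilience

Suppression leaves only the lower part of the leads over each rival, which motivates the following notion.

**Definition 4 (Trimmed Mean).** For $q\in(0,1)$, the *trimmed mean* $T_q$ of a distribution is the average of its lowest $q$-fraction, with an atom split if necessary.

Throughout, $w=1-q$. We also put $\psi(q)=\frac{1-q}{2-q}$. This function is decreasing, and $\psi(1/\sqrt3)=\sigma^*$. If $q=(h-s)/h$, then $w=s/h$ and $s/n=\psi(q)$.

**Lemma 1 (Some Rival Is Close).** *For every nonempty set of votes and every $q\in(0,1)$, some rival's positions have trimmed mean $T_q\le\frac{qm+1}{1+q}$.*

*Proof.* Define the increasing function
$$\varphi(z)=\begin{cases}q^{1+q}z^q&z\ge0,\\-|z|^q&z<0.\end{cases}$$
We have $\varphi(z)\ge q^q(z-w)$ for all $z\le1$. For $0\le z\le1$, this follows from $qz^q\ge qz\ge z-w$. For $z<0$, it is the weighted AM–GM inequality $(|z|/q)^q\le q\cdot(|z|/q)+w$.

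We claim that a finitely supported $Z$ with $T_q(Z)\ge0$ satisfies $\mathbb E\varphi(Z)\ge0$. Let $c\ge0$ be the largest value in its lowest $q$-fraction. If $c=0$, then $Z\ge0$ and the claim is clear. Otherwise we may assume $c=1$, since $\varphi$ is positively homogeneous of degree $q$. The lowest $q$-fraction contributes at least $q\cdot q^q(T_q(Z)-w)\ge-wq^{1+q}$ to the expectation. The rest contributes at least $w\varphi(1)=wq^{1+q}$. This proves the claim.

Let $t\in[1,k]$ be the smallest trimmed mean of a rival's positions. Apply the claim to $Z=\mathrm{pos}_v(b)-t$, for a uniformly random vote $v$, and sum over the rivals $b$. Each vote uses each position once, so $\sum_{i=1}^k\varphi(i-t)\ge0$. As $\varphi$ is increasing,
$$0\le\int_1^m\varphi(z-t)\,dz=\frac{(q(m-t))^{1+q}-(t-1)^{1+q}}{1+q}.$$
Hence $t-1\le q(m-t)$, as required. ∎

**Theorem 2 (Impossibility).** *If some rule is $s$-resilient, then $s\le\left(\sigma^*+\frac1{6m}\right)n+1$.*

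*Proof.* Resilience is preserved when $s$ decreases. It therefore suffices to prove $s/n\le\sigma^*+\frac1{6m}$ for even $s>0$.

Fix $a\ne r$, and let all $s$ sybils rank $a$ last. Half of them rank the rivals in some order, and the other half in the reverse order. By (1), their leads over each rival sum to $-sm/2$. By liveness, some votes of the $h$ genuine agents elect $a$.

Put $q=(h-s)/h$, and let $T_q(b)$ be the trimmed mean of the positions of $b$ in the genuine votes. Consider the sybils together with the $h-s$ genuine agents who give $b$ the smallest positions. Theorem 1 and (1) give
$$0\le\Lambda(a,b)\le(h-s)T_q(b)-sm/2.$$
So $T_q(b)\ge\frac{wm}{2q}$ for every rival. By Lemma 1, $\frac{wm}{2q}\le\frac{qm+1}{1+q}$, that is,
$$1-3q^2\le2q/m.$$

Let $q^*=1/\sqrt3$. If $q\ge q^*$, then $s/n=\psi(q)\le\sigma^*$. Otherwise $1-3q^2\ge6q(q^*-q)$, so $q^*-q\le\frac1{3m}$. The bound follows because $|\psi'(z)|=(2-z)^{-2}<\frac12$ on $[0,q^*]$. ∎

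**Remark 2.** One third is out of reach already for $m=3$. Under the same attack, the $h-s$ smallest positions of each rival must sum to at least $3s/2$. If they all equal $1$ for some rival, then $s\le2n/7$. Otherwise all the suppressed positions equal $2$, so $3h-4s\ge3s$ and $s\le3n/10$.

**Remark 3.** The two obvious answers to this attack fall short of $\sigma^*$. Identical genuine votes put some rival in position $1$ throughout, and so require $s/n\le\frac2{m+4}$. Votes that spread every rival uniformly over the positions give $T_q=qm/2+O(1)$. As $m\to\infty$, they require $q^2\ge1-q$, that is, $s/n\le(5-\sqrt5)/10\approx0.276$.

## 5 Sybil Liveness up to the Limit

The genuine agents will all rank $a$ first, so that their leads equal the positions. Their task is to divide the positions among the rivals, according to the score that each rival received from the sybils. We first do this fractionally and then round.

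Fix $q\in(0,1)$, and put $\rho=\frac q{1+q}$ and $\theta=2\rho$. We use the identities
$$q(1-\rho)=\rho,\qquad q-\rho=q\rho,\qquad w(1-\rho)=1-\theta.\tag{2}$$

**Definition 5 (Pieces).** A point $\xi>0$ has *value* $\lceil\xi\rceil$. A *piece* is a finite union of intervals $(\alpha,\beta]\subseteq(0,\infty)$ of total length $1$. Its trimmed mean $T_q$ is the mean value on its leftmost part of length $q$.

**Definition 6 (Admissible Vector).** A vector $y\in\mathbb R^k$ is *admissible* if, for each $L\le k$, any $L$ of its coordinates sum to at most $M_L=Lk-L(L-1)/2$.

The admissible vectors form a convex set. It contains the permutations of $(1,\dots,k)$, and hence the constant vector $m/2$.

**Theorem 3 (Division of the Positions).** *Let $y$ be admissible.*

*(i) If $q=1/\sqrt3$, then $(0,k]$ can be partitioned into pieces $B_1,\dots,B_k$ with $T_q(B_j)\ge\theta y_j$ for all $j$.*

*(ii) For every $q\in(0,1)$, it can be partitioned into pieces with $T_q(B_j)\ge\theta y_j-w\rho$ for all $j$.*

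**A Greedy Division.** We run a greedy procedure on the whole half-line, and show afterwards that it stays within $(0,k]$.

**Algorithm 1 (Sliding Window).** The input is a list of demands $t_1\le\dots\le t_k$. Initially all of $(0,\infty)$ is unused. For $j=1,\dots,k$:

1. For $z\ge0$, let $W(z)$ be the piece obtained by skipping the leftmost unused points of total length $z$ and taking the next unused points of total length $1$.
2. Let $z_j=\inf\{z\ge0:T_q(W(z))>t_j\}$.
3. Set $B_j=W(z_j)$ and mark it as used.

The function $z\mapsto T_q(W(z))$ is continuous, nondecreasing and unbounded. Thus $T_j:=T_q(B_j)\ge t_j$, with equality if $z_j>0$.

The *block* $I_j=(\beta_j-L_j,\beta_j]$ is the smallest interval of this form that contains $B_j$. It is entirely used after step $j$, so a later block either contains it or is disjoint from it. Hence $I_j$ is the disjoint union of $B_j$ and the maximal earlier blocks inside $I_j$, which we call its *children*. Its length $L_j$ is the number of pieces it contains.

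**Lemma 2 (Structure of Blocks).** *If $i<j$ and $B_i\subseteq I_j$, then $T_i=t_i\le T_j$. Moreover, $(\beta_j-w,\beta_j]\subseteq B_j$ for every $j$.*

*Proof.* Part of $B_j$ lies to the left of $B_i$ and was unused at step $i$. So $z_i>0$, and $T_i=t_i\le t_j\le T_j$.

If the second claim fails, then a part of $B_j$ of length greater than $q$ lies to the left of some child $I_i$. The same holds for $W(z)$ at step $j$ when $z$ is slightly greater than $z_j$. For such $z$ we get $T_q(W(z))\le T_i=t_i\le t_j$, contradicting the choice of $z_j$. ∎

**The Loss from Suppression.** For $\beta\ge1$, let $\beta+e(\beta)$ be the mean value on $(\beta-w,\beta]$. Let $x=x(\beta)$ be the number in $(-w,q]$ that is congruent to $\beta-w$ modulo $1$. Direct computation gives
$$e(\beta)=\begin{cases}q-x&x\ge0,\\q+qx/w&x\le0.\end{cases}\tag{3}$$
In particular, $0\le e(\beta)\le q$.

Put $D_j=\beta_j+e(\beta_j)-T_j$. By Lemma 2, the mean value on $B_j$ is $qT_j+w(T_j+D_j)=T_j+wD_j$. So $wD_j$ is what this piece loses by trimming.

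Fix a block $I_j$. We drop the index $j$, write $e=e(\beta)$, and let $\sum$ range over the pieces in the block. The values on any interval $(\gamma-1,\gamma]$ integrate to $\gamma$, so
$$\sum T_i+w\sum D_i=L\beta-\tfrac{L(L-1)}2.\tag{4}$$
Define the *excess* of the block, with and without its last piece, by
$$E=\sum D_i-(1-\rho)\tfrac{L(L+1)}2,\qquad E^-=\sum_{i\ne j}D_i-(1-\rho)\tfrac{L(L-1)}2.$$
Then $D=E-E^-+(1-\rho)L$. With $c$ and $c'$ ranging over the children,
$$E^-=\sum_cE_c-(1-\rho)\sum_{c<c'}L_cL_{c'}.\tag{5}$$

We need two further relations. First, every $T_i$ in the block is at most $T=\beta+e-D$. So (4) gives $LD\le Le+\frac{L(L-1)}2+w\sum D_i$. Expressing $D$ and $\sum D_i$ through $E$ and $E^-$, and using (2), we obtain
$$\left(1-\tfrac wL\right)E\le E^-+e-\rho.\tag{6}$$

Second, suppose that the block has exactly one child. Mark the child's quantities with primes, so that $E^-=E'$. Let $p=1-(\beta-\beta')\in(0,1)$ be the length of the part of $B_j$ to the left of the child. Subtracting (4) for the child from (4) for the block gives $T+wD=\beta-(L-1)p$. Hence
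$$qD=e+(L-1)p,\qquad\text{equivalently}\qquad(L-1)(p-\rho)=q(E-E')-e+\rho.\tag{7}$$
For $L=1$, equation (4) similarly gives $qD=e$.

Below, $\|\cdot\|$ denotes the distance to the nearest integer.

**Lemma 3 (Bounded Excess).** *For every $q$, every block satisfies $E\le\rho L$. If $q=1/\sqrt3$, every block satisfies $E^-\le\rho$ and*
$$E\le\rho-\theta u,\qquad\text{where }u=\min\{\|\beta-w\|,\rho\}.$$

*Proof.* We use induction on $L$. For the first claim, (5) gives $E^-\le\rho(L-1)$. By (6) and (2),
$$\left(1-\tfrac wL\right)E\le\rho(L-1)+q\rho=\rho(L-w),$$
so $E\le\rho L$.

Now let $q=1/\sqrt3$. Then $q\approx0.57735$, $w\approx0.42265$, $\rho\approx0.36603$ and $\theta\approx0.73205$. We have the exact identities
$$q\theta=w,\qquad\rho\theta=1-\theta,\qquad\rho-\theta\rho=3\rho-1>0.$$
The last one shows that the claimed bound on $E$ is always at least $3\rho-1$. Since $q>w$, equation (3) gives
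$$e\le q-|x|\le q-\|\beta-w\|\le q-u.$$

If there are $g\ge2$ children, then (5) and induction give $E^-\le g\rho-(g-1)(1-\rho)\le3\rho-1$. With one child $E^-=E'\le\rho$, and with none $E^-=0$. So $E^-\le\rho$ always, and it remains to bound $E$.

*Case 1: $L=1$.* By (6), $qE\le e-\rho\le q\rho-u$. Thus $E\le\rho-u/q\le\rho-\theta u$.

*Case 2: $L=2$.* We prove the stronger bound $E\le3\rho-1$, which says that $D+D'\le2$. As $qD'=e'$ and $qD=e+p$, we must show that $e+e'+p\le2q$.

Here $T'=\beta'-\theta e'$ and $T=\beta'+1-\theta e-p/\rho$. With $\Delta=e'-e$, the inequality $T\ge T'$ reads $p\le\rho+\rho\theta\Delta$. If $\Delta\le\frac12$, then $p\le\frac12$, and so
$$p=\|\beta-\beta'\|\le\|\beta-w\|+\|\beta'-w\|\le2q-e-e'.$$
If $\Delta>\frac12$, then $e+e'+p\le2e'+\rho-\theta\Delta\le2q$.

*Case 3: $L\ge3$ and $E^-\le3\rho-1$.* We may assume $E>0$. By (6), $(1-w/3)E\le2\rho+q-1-u$. Hence $E<0.361-u\le\rho-\theta u$.

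*Case 4: $L\ge3$ and $E^->3\rho-1$.* The block then has exactly one child, and $L\ge4$ by Case 2. By induction $E'\le\rho-\theta u'$, which forces $u'<\rho$. Therefore $u'=\|\beta'-w\|=\|x+p\|$.

Suppose, for a contradiction, that $E>\rho-\theta u$. In particular $E>0$. Let $\eta=1-w/4$, so that $\eta\rho=q-\frac14$ and $\eta\theta\approx0.65470$. By (6),
$$\eta E\le E'+e-\rho\le e-\theta u',\tag{8}$$
and consequently
$$\theta u'<e-q+\tfrac14+\eta\theta u.\tag{9}$$
From (8) we also get $E-E'\le wE/4+e-\rho$ and $qE\le\eta E\le e$. Substituting in (7),
$$(L-1)(p-\rho)\le wqE/4+w(\rho-e)\le w\rho.$$
So $p\le\rho+w\rho/3<0.42$, and $x+p<1$.

Suppose first that $x+p>\frac12$. Then $x>0$, $e=q-x$ and $u'=1-x-p>0.58-x$. Since $u\le\min\{x,\rho\}$, inequality (9) gives
$$0.58\,\theta-\tfrac14<\eta\theta u-(1-\theta)x\le(\eta\theta+\theta-1)\rho.$$
The left side exceeds $0.17$ and the right side is below $0.15$, a contradiction.

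Suppose now that $x+p\le\frac12$, so that $u'\ge x+p$. Put $\nu=\max\{-x,0\}<w$. Using (3) and $u\le|x|$ in (9), we get $\theta p<\frac14+(\theta+\eta\theta-1/\theta)\nu$. Thus
$$p<0.342+0.03\,\nu<\rho.\tag{10}$$
On the other hand, we have
$$E-E'>\theta(u'-u)\ge\theta(p-2\nu)\qquad\text{and}\qquad e\le q-\nu/\theta.$$
As $p<\rho$ and $L\ge4$, equation (7) yields
$$3(p-\rho)\ge(L-1)(p-\rho)>w(p-2\nu)-q+\nu/\theta+\rho.$$
That is, $(3-w)p>4\rho-q+(1/\theta-2w)\nu$. This gives $p>0.344+0.2\,\nu$, contradicting (10). ∎

*Proof of Theorem 3.* Sort $y$ in nondecreasing order. Run Algorithm 1 with $t_j=\theta y_j$ for (i), and with $t_j=\theta y_j-w\rho$ for (ii). The $k$ pieces are disjoint and meet their demands, so it suffices to show that they lie in $(0,k]$.

Suppose that some block $I_j$ ends at $\beta=k+\delta$ with $\delta>0$. Then $z_j>0$, since otherwise $j\le k$ pieces would cover $(0,\beta]$. By Lemma 2, all the pieces in the block meet their demands exactly. Using (4), (2) and $M_L=\frac{L(L+1)}2+L(k-L)$, we get
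$$\sum t_i=\theta M_L+(1-\theta)L(k-L)+L\delta-wE.\tag{11}$$

For (ii), Lemma 3 gives $\sum t_i>\theta M_L-w\rho L$. This contradicts admissibility.

For (i), inequality (6) and $E^-\le\rho$ give $E\le e/q$, while (3) gives $e\le q\delta/w$. So $wE\le\delta$, and (11) yields
$$\sum t_i-\theta M_L\ge(1-\theta)L(k-L)+(L-1)\delta.$$
Since $1\le L\le k$ and $k\ge2$, the right side is positive. This again contradicts admissibility. ∎

**From Pieces to Votes.** The next lemma turns a division into an electorate, at the cost of one vote.

**Lemma 4 (Rounding).** *Let $(0,k]$ be partitioned into pieces $B_b$, one for each rival of $a$. Let $h$ and $N$ be integers with $qh+1\le N\le h$. Then there are $h$ votes, all ranking $a$ first, in which the $N$ smallest leads over each rival $b$ sum to more than $qh\,T_q(B_b)$.*

*Proof.* Cut each piece, from left to right, into $h$ *slots* of length $1/h$. Let each slot send one unit of flow to the values occurring in it, in proportion to their lengths. Each of the values $1,\dots,k$ receives $h$ units. By the integrality of flows, we can assign to each slot one value occurring in it, so that each value is assigned $h$ times.

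This defines an $h$-regular bipartite multigraph between the rivals and the values. By Kőnig's theorem, it decomposes into $h$ perfect matchings. Each matching specifies the positions of the rivals in one vote, with $a$ placed on top.

The leads over $b$ are the values assigned to its slots, and they are nondecreasing from left to right. The first is positive, and each later one is at least the mean value on the preceding slot. The first $N$ leads thus sum to more than $h$ times the integral of the values over the first $N-1$ slots. These slots cover the leftmost part of $B_b$ of length $q$. ∎

**Theorem 4 (Resilience of Suppression).** *For all $m\ge3$ and all $n$, the Suppress-$s$ rule is $s$-resilient whenever $s\le\sigma^*n-1$.*

*Proof.* Safety is Theorem 1. For liveness we may assume $|S|=s$, by letting any surplus genuine agents vote arbitrarily and counting them as sybils.

Take $q=1/\sqrt3$. The assumption $s+1\le\psi(q)n=\frac{wn}{1+w}$ implies $s+1\le wh$. Hence $N=h-s$ satisfies $N\ge qh+1$.

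Fix $a\ne r$ and the sybil votes. Let $y_b$ be the average of $m-\mathrm{pos}_v(b)$ over the sybils, or $m/2$ if $s=0$. The vector $y$ is admissible and positive. Let the genuine agents vote as in Theorem 3(i) and Lemma 4.

Replacing each sybil lead by its lower bound from (1) cannot increase $\Lambda(a,b)$. After the replacement, the $h$ smallest leads are the $s$ negative sybil leads and the $N$ smallest genuine leads. As $q\theta=w$,
$$\Lambda(a,b)>qh\theta y_b-sy_b=(wh-s)y_b>0.$$
So $a$ is elected. ∎

Theorems 2 and 4 together give the threshold.

**Corollary 1 (The Borda Threshold).** *If $0\le\sigma<\sigma^*$, then a $\lfloor\sigma n\rfloor$-resilient rule exists for all $m\ge3$ and all $n\ge1/(\sigma^*-\sigma)$. If $\sigma^*<\sigma<\frac12$, then none exists once $m$ and $n$ are large enough.*

**Remark 4.** Theorem 4 extends to any base rule that awards $f(\mathrm{sc}_v(a))$ points, where $0\le f(i)\le i$ for all $i$ and $f(k)=k$, with leads measured by $f$. Indeed, the sybil leads still obey the lower bound in (1), and the genuine leads can only grow. After normalization, this covers every nonconstant, nondecreasing, convex scoring rule. So $\sigma^*$ is also the best guarantee that holds uniformly over this class.

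## 6 Blind Voting and Partial Participation

**Blind Voting.** Under a supermajority rule, the genuine agents do best by all supporting $a$, whatever the sybils do. Under Borda, knowing the sybil votes has a value, which we now determine.

**Definition 7 (Blind Resilience).** A rule is *blindly live* if, for every $a\ne r$, there are votes of $H$ that elect $a$ against all votes of $S$. It is *blindly $s$-resilient* if it is safe and blindly live whenever $|S|\le s$.

Let $q^\dagger=1/\sqrt2$ and $\sigma^\dagger=\psi(q^\dagger)=(3-\sqrt2)/7$.

**Theorem 5 (The Blind Threshold).** *For all $m\ge3$ and all $n$, the Suppress-$s$ rule is blindly $s$-resilient whenever $s\le\sigma^\dagger n-1$. If any rule is blindly $s$-resilient, then $s\le\left(\sigma^\dagger+\frac1{2m}\right)n$.*

*Proof.* For the first claim, take $q=q^\dagger$, for which $q\rho=w$. As in Theorem 4, we may assume $|S|=s$, and we have $s+1\le wh$. Theorem 3(ii), with all $y_b=m/2$, gives pieces with trimmed means at least $\rho m-w\rho\ge\rho k$. By Lemma 4, the $h-s$ smallest genuine leads over each rival sum to more than $qh\rho k=whk\ge sk$. Every sybil lead is at least $-k$, so $\Lambda(a,b)>0$.

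For the second claim, let $s>0$ and $q=(h-s)/h$. Fix genuine votes that elect $a$ against all votes of $s$ sybils. For any rival $b$, the sybils may rank $b$ first and $a$ last. So Theorem 1 requires $(h-s)T_q(b)\ge sk$, with $T_q(b)$ as in the proof of Theorem 2.

Lemma 1 now gives $\frac{wk}q\le\frac{qm+1}{1+q}$, which implies $(1-2q^2)m\le1+q$. If $q\ge q^\dagger$, we are done. Otherwise $1-2q^2\ge2q^\dagger(q^\dagger-q)(1+q)$, so $q^\dagger-q\le\frac1{\sqrt2\,m}$. The bound follows because $|\psi'|<0.6$ on $[0,q^\dagger]$. ∎

**Partial Participation.** We return to the liveness of Definition 1. Following Meir et al. [2020], let $d$ of the genuine agents abstain. Their rankings are arbitrary and hidden from the rule, but they count toward $\mathrm{Borda}(H)$. Liveness must be achieved by the genuine agents who vote.

**Theorem 6 (Sybils and Abstention).** *Fix $\sigma,\mu>0$ with $2\sigma+\mu<1$, and let $s=\lfloor\sigma n\rfloor$ and $d=\lfloor\mu n\rfloor$. If*
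$$(\sigma+2\mu)(2-3\sigma-2\mu)<2(1-2\sigma-\mu)^2,$$
*then an $s$-resilient rule exists for all sufficiently large $m$ and $n$. If the reverse strict inequality holds, then for all sufficiently large $m$ and $n$ no such rule exists.*

*Proof.* Redefine $h=n-s-d$, and let $\Lambda(a,b)$ be the sum of the $h$ smallest leads among the votes cast. The abstainers' leads sum to at least $-dk$, with equality if they all rank $b$ first and $a$ last. As in Theorem 1, the rule that elects $a$ when $\Lambda(a,b)>dk$ for all rivals, and $r$ otherwise, is safe. Likewise, every safe rule that elects $a\ne r$ needs $\Lambda(a,b)\ge dk$ for all rivals.

As $n\to\infty$, the ratio $q_n=(h-s)/h$ tends to $\bar q=\frac{1-2\sigma-\mu}{1-\sigma-\mu}\in(0,1)$. The inequality in the statement is equivalent to
$$\sigma+2\mu<\frac{2\bar q^{\,2}}{1+\bar q}\,(1-\sigma-\mu).\tag{12}$$

For impossibility, use the attack of Theorem 2. If $s$ is odd, the unpaired sybil also ranks $a$ last. By Lemma 1, resilience requires
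$$q_nh\cdot\frac{q_nm+1}{1+q_n}\ge\frac{(s-1)m}2+dk.$$
After division by $mn/2$, the left side tends to the right side of (12) as $m,n\to\infty$, and the right side tends to $\sigma+2\mu$. So the requirement eventually fails if (12) is strictly reversed.

Now assume (12). Fix $q\in(0,\bar q)$ such that $\theta q(1-\sigma-\mu)>\sigma+2\mu$, where $\theta=\frac{2q}{1+q}$. For large $n$ we have $h-s\ge qh+1$. Take $|S|=s$ and $y$ as in Theorem 4, and put
$$\tilde y_b=\frac{sy_b+dm}{s+2d}.$$
This is a convex combination of $y$ and the constant vector $m/2$, so it is admissible. Theorem 3(ii) and Lemma 4 give genuine votes whose $h-s$ smallest leads over $b$ sum to more than $qh(\theta\tilde y_b-w\rho)$.

Since $\tilde y_b\ge dm/(s+2d)$, all the $\tilde y_b$ tend to infinity with $m$, uniformly over the sybil votes. By the choice of $q$, for large $m$ and $n$ the sum therefore exceeds $(s+2d)\tilde y_b=sy_b+dm$. Hence $\Lambda(a,b)>dk$. ∎

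**Remark 5.** With 10% sybils, a vote on a single proposal tolerates any abstention rate below 35% [Meir et al., 2020]. By Theorem 6, the corresponding limit for Borda with many alternatives is about 21.8%.

## 7 Discussion

The sybil threshold depends on the base rule. With many alternatives and full participation, replacing majority by Borda lowers it from one third to $(5-\sqrt3)/11$. It falls further, to $(3-\sqrt2)/7$, if the genuine agents cannot react to the sybils. The same simple rule attains both limits. We close with three questions that remain open.

**Few alternatives.** For fixed $m$ and large $n$, our bounds place the threshold between $\sigma^*$ and $\sigma^*+\frac1{6m}$. We have not determined its exact value for each $m$.

**Uncoordinated agents.** Liveness asks only that suitable genuine votes exist, and ours are carefully coordinated. It would be useful to know how many sybils can be withstood when the genuine votes are drawn from a natural distribution.

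**Other base rules.** Remark 4 gives the worst case among convex scoring rules. We do not know the threshold of a general scoring vector, or that of multiwinner rules based on Borda scores.
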